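# AN ELEMENTARY PROOF OF THE SHARP GAMMA BOUND FOR GIBBS DISTRIBUTIONS UNDER GAUSSIAN SCORE NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian errors in the scores of a Gibbs distribution move it by a random Kullback–Leibler (KL) divergence. Anonymous (2026) proved that the centered moment-generating function (MGF) of this divergence, suitably scaled, is at most that of a Gamma variable of shape $1/2$. That proof uses two implicitly defined noise profiles, the spectral theory of a trace-class operator, and positivity certificates for polynomials of degrees 11 and 7. We prove the full theorem without any of them. Evaluating the Gibbs distribution at two opposite noise vectors gives the explicit profile $(1+w)^{-1/2}$ for its smoothed covariance, and the same profile controls the average gradient. One differentiation along the heat flow then bounds the MGF by an explicit integral. The comparison with the Gamma law needs only the inequality of arithmetic and geometric means and the values of a convex cubic at two points.

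## 1 Introduction

A softmax rule built from estimated scores differs from the rule built from the true ones. For jointly Gaussian errors, Anonymous (2026, Theorem 3.1) found the best uniform MGF bound for the forward KL divergence between the two rules. The extremal example is simple: two equally likely alternatives under vanishing noise. The proof for general noise is much more involved. This note addresses the question: *Can the sharp bound be obtained from a few closed-form inequalities?*

It can. We keep the starting point of the original argument, which is to bound the smoothed Hessian and the average gradient, and we replace the steps that make it long. The contributions are as follows.

- **One explicit profile.** A reflection argument and a first-moment estimate bound both quantities through $(1+w)^{-1/2}$. This removes the two profiles defined by cubic equations (Lemmas A.1 and A.2 of the original).
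- **An explicit MGF bound.** A closed-form supersolution replaces the exact solution of a Riccati equation. This removes the integral operator, its Gaussian quadratic expansion and its spectral measures (Lemma A.4 of the original). No stochastic calculus is used.
- **A short final comparison.** Everything is expressed through one number $R\in[1/2,1]$. This removes both polynomial certificates (Lemma A.5 of the original).

Appendix A contains the whole proof. It assumes no lemma of the original paper, and the only concentration result it quotes is the classical one for Lipschitz functions.

## 2 Problem setup: the normalized log-partition remainder

Let $p$ be a probability vector on a finite set, with zero masses discarded, and let $\tau>0$. Write the centered Gaussian score errors as $\xi_i=\langle a_i,G\rangle$, where $a_i\in\mathbb R^d$ and $G\sim N(0,I_d)$. This covers every covariance matrix, singular or not. The noisy Gibbs distribution is $\widehat p_i\propto p_ie^{\xi_i/\tau}$. With $\bar a=\sum_ip_ia_i$, set

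$$B=\tau\,\mathrm{KL}(p\|\widehat p)=\tau\log\sum_ip_ie^{\langle a_i-\bar a,G\rangle/\tau},\qquad \Delta=\max_{i,j}\|a_i-a_j\|,\qquad c=\frac{\Delta^2}{4\tau}.$$

If $\Delta>0$, the points $x_i=2(a_i-\bar a)/\Delta$ have diameter two and mean zero under $p$. Define

$$h(z)=\log\sum_ip_ie^{\langle x_i,z\rangle},\qquad v=\frac{\Delta^2}{4\tau^2},\qquad W(g)=\frac{h(\sqrt v\,g)}{v}. \tag{1}$$

Then $B=c\,W(G)$.

Let $\pi_z$ be the law giving mass $p_ie^{\langle x_i,z\rangle-h(z)}$ to $x_i$. The derivatives of $h$ at $z$ are the cumulants of $\pi_z$, so every derivative of positive order is bounded. In particular, $m=\nabla h$ is the mean of $\pi_z$, with $m(0)=0$, and $C=\nabla^2h$ is its covariance. For $T=\operatorname{tr}C$,

$$\nabla T(z)=\mathbb E\big[\|Y\|^2Y\big],\qquad Y=X-m(z),\quad X\sim\pi_z. \tag{2}$$

We write $P_wf(z)=\mathbb Ef(z+\sqrt w\,G)$ for the heat semigroup and $L=\frac12\operatorname{tr}\nabla^2$ for its generator. For a function $f$ of $G$, we write $K_f(s)=\log\mathbb Ee^{s(f(G)-\mathbb Ef(G))}$.

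## 3 From the Lipschitz bound to the Gamma bound

### 3.1 What first-order concentration already gives

The Gaussian concentration inequality states that an $\ell$-Lipschitz function $f$ satisfies $K_f(s)\le\ell^2s^2/2$ for all real $s$ (Boucheron et al., 2013, Theorem 5.5). Both $m(z)$ and $m(0)=0$ lie in the convex hull of the $x_i$, so $\|\nabla W\|\le2/\sqrt v$. Hence

$$K_W(s)\le 2s^2/v. \tag{3}$$

This will suffice for $v\ge8$. The work lies in the range $0<v\le8$.

### 3.2 Main result

For $0\le s<1$, let

$$\psi(s)=-s-\log(1-s)=\sum_{n\ge0}\frac{s^{n+2}}{n+2}.$$

**Theorem 3.1** (Anonymous, 2026)**.** *If $\Delta>0$, then*

$$\log\mathbb Ee^{t(B-\mathbb EB)}\le\tfrac12\psi(ct),\qquad 0\le t<1/c. \tag{4}$$

*If $\Delta=0$, then $B=0$.*

By (1), the bound is equivalent to $K_W(s)\le\psi(s)/2$ for $0\le s<1$.

**Sharpness.** As the original paper observes, two equally likely alternatives give $W=v^{-1}\log\cosh(\sqrt vZ)$ with $Z\sim N(0,1)$. This variable lies between $0$ and $Z^2/2$ and tends to $Z^2/2$ as $v\downarrow0$. By dominated convergence, $K_W(s)\to\psi(s)/2$.

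## 4 Why one profile is enough

**Smoothing and reflection.** Lemma A.2 shows that, for all $z$ and all $w\ge0$,

$$\|P_wC(z)\|_{\mathrm{HS}}^2\le\frac1{1+w},\qquad \|P_w\nabla T(z)\|^2\le\frac{13}{16}\cdot\frac1{1+w}. \tag{5}$$

The new observation behind the first bound is that samples from $\pi_{z+\sqrt wG}$ and $\pi_{z-\sqrt wG}$ are at distance at most two, although their linear responses to $G$ point in opposite directions.

**Heat-flow comparison.** By (5), the Hessian of $P_qW$ has Hilbert–Schmidt norm at most $\theta(q)=(1+vq)^{-1/2}$. Put $\Theta(q)=\int_0^q\theta$ and $R=\Theta(1)$. Lemma A.3 gives

$$K_W(s)\le\frac{s^2}2\left[\frac{\|\mathbb E\nabla W(G)\|^2}{1-sR}+\int_0^1\frac{q\,\theta(q)^2}{1-s\Theta(q)}\,dq\right].$$

With $\theta\equiv1$ and zero average gradient, the right side would be exactly $\psi(s)/2$. The decay of $\theta$ must therefore pay for the average gradient.

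**Comparing coefficients.** The second bound in (5) gives $\|\mathbb E\nabla W(G)\|^2\le\frac{13}{16}(1-R)$. For the coefficients of $s^3,s^4,\dots$, the weaker bound $1-R$ is enough. The coefficient of $s^2$ uses the constant $13/16$ and the condition $R\ge1/2$. That condition is exactly $v\le8$, the range left open by (3).

## 5 Consequences of the proof

The argument treats $W$ and $-W$ alike, and it gives a variance bound in closed form.

**Corollary 5.1.** *Let $\Delta>0$ and $R=2/(1+\sqrt{1+v})$. Then $\log\mathbb Ee^{t(B-\mathbb EB)}\le\frac12\psi(c|t|)$ for $|t|<1/c$, and*

$$\frac{\operatorname{Var}(B)}{c^2}\le\min\left\{\frac{13}{16}(1-R)+\frac{R^2(1+R)}4,\ \frac4v\right\}\le\frac12 .$$

We do not claim that this improves the implicit variance profile in equation (20) of the original.

## 6 Related work

**The original proof.** The closest work, and the only earlier proof of Theorem 3.1 known to us, is Anonymous (2026). The following ingredients come from that paper and are reproved here:

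- the normalization (1) and the split at $v=8$;
- the fourth-moment inequality (7) and the first matrix inequality in (8);
- the heat identity for the average gradient, and inequality (10), which restates its profile $\gamma(w)$;
- the exponential functional in Lemma A.3, and the idea of comparing power series in $s$.

The additions are the reflected inequality in (8), the use of a first-moment bound alongside (10), the resulting common profile (5), the supersolution (12), and the closing calculation.

**Heat-flow methods.** Interpolation along a semigroup and gradient bounds for smoothed bounded functions are classical (Bakry et al., 2014). Ivanisvili & Russell (2023) prove exponential integrability by following a function of $P_qf$ and $\|\nabla P_qf\|$ along the heat flow, and Lemma A.3 is an argument of the same kind. Pairing $G$ with $-G$ is the antithetic coupling of Hammersley & Morton (1956).

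**Second-order concentration.** Götze & Sambale (2020) bound exponential moments in terms of the Hessian and the average gradient, for any measure satisfying a log-Sobolev inequality. Their constants do not give (4). Lemma A.3 is specific to Gaussian measure, and it holds with equality for $f(g)=g_1^2/2$.

## 7 Discussion and conclusion

The sharp Gamma bound follows from one moment inequality for sets of bounded diameter, two smoothing estimates, and one derivative along the heat flow. The Gibbs structure enters only through (3) and (5), so Lemma A.3 can be used for other functions whose Hessian shrinks under smoothing. Like the original, our proof treats large noise separately. We do not know an equally short argument that avoids this split.

## A Proof of Theorem 3.1

### A.1 Moment bounds and a common smoothing profile

**Lemma A.1** (Moments under a diameter constraint)**.** *Let $Y$ be a centered random vector whose support has diameter at most two. Put $\Sigma=\operatorname{Cov}(Y)$ and $\zeta=\mathbb E[\|Y\|^2Y]$. Then*

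$$\|\Sigma\|_{\mathrm{HS}}\le1,\qquad(\operatorname{tr}\Sigma-1)^2+3\big(\|\zeta\|/2\big)^{4/3}\le1. \tag{6}$$

*Interpretation.* By (2), the second inequality is a pointwise relation between $T$ and $\nabla T$.

*Proof.* Let $Y'$ be an independent copy of $Y$, and put $\sigma=\operatorname{tr}\Sigma$ and $V=\operatorname{Var}(\|Y\|^2)$. Consider the identity

$$\tfrac12\|Y-Y'\|^2-1=(\sigma-1)+\tfrac12(\|Y\|^2-\sigma)+\tfrac12(\|Y'\|^2-\sigma)-\langle Y,Y'\rangle .$$

The left side lies in $[-1,1]$, and the four terms on the right are orthogonal in $L^2$. Taking second moments gives

$$(\sigma-1)^2+\tfrac14V+\tfrac14V+\|\Sigma\|_{\mathrm{HS}}^2\le1. \tag{7}$$

This proves the first claim. For a unit vector $e$, Cauchy–Schwarz gives

$$\langle\zeta,e\rangle^2=\operatorname{Cov}\big(\langle Y,e\rangle,\|Y\|^2\big)^2\le\|\Sigma\|_{\mathrm{HS}}V.$$

By the AM–GM inequality, the last three terms on the left of (7) therefore sum to at least $3(\|\Sigma\|_{\mathrm{HS}}V/4)^{2/3}\ge3(\|\zeta\|/2)^{4/3}$. □

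**Lemma A.2** (Common profile)**.** *Both bounds in (5) hold for every $z\in\mathbb R^d$ and $w\ge0$.*

*Interpretation.* Each bound combines two estimates. One comes from Lemma A.1 and is effective for small $w$. The other uses only boundedness and is effective for large $w$.

*Proof.* **The covariance.** Let $\bar C=P_wC(z)$, with eigenvalues $\lambda_j\ge0$. Given $G$, draw $X_+$ and $X_-$ independently from $\pi_{z+\sqrt wG}$ and $\pi_{z-\sqrt wG}$. Then $\mathbb E\operatorname{Cov}(X_\pm\mid G)=\bar C$, and Gaussian integration by parts gives

$$\mathbb E[X_\pm G^\top]=\mathbb E\big[m(z\pm\sqrt wG)\,G^\top\big]=\pm\sqrt w\,\bar C.$$

For any bounded random vector $X$, the law of total covariance and Bessel's inequality for the coordinates of $G$ give

$$\operatorname{Cov}(X)\succeq\mathbb E\operatorname{Cov}(X\mid G)+\mathbb E[XG^\top]\,\mathbb E[XG^\top]^\top .$$

Applying this to $X_+$ and to $X_+-X_-$ yields

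$$\operatorname{Cov}(X_+)\succeq\bar C+w\bar C^2,\qquad\operatorname{Cov}(X_+-X_-)\succeq2\bar C+4w\bar C^2. \tag{8}$$

Both $X_+$ and $X_-$ take values in $\{x_i\}$. Thus the first covariance has Hilbert–Schmidt norm at most one, by Lemma A.1, and the second has trace at most four. The trace and the Hilbert–Schmidt norm are monotone on positive semidefinite matrices, so

$$\sum_j(\lambda_j^2+2w\lambda_j^3)\le1,\qquad\sum_j\big(\tfrac12\lambda_j+w\lambda_j^2\big)\le1 .$$

Add $w$ times the second inequality to the first, and use $2\lambda^3+\frac12\lambda\ge2\lambda^2$ for $\lambda\ge0$. The result is $(1+w)^2\sum_j\lambda_j^2\le1+w$, which is the first bound in (5).

**The gradient of the trace.** Write $P_w\nabla T(z)=\kappa e$, with $\kappa\ge0$ and $e$ a unit vector. Put $\eta=T(z+\sqrt wG)-1$, so that $|\eta|\le1$ by (6). Integration by parts gives $\sqrt w\,\kappa=\mathbb E[\langle e,G\rangle\eta]$. Hence $y=w\kappa^2$ satisfies

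$$y\le\mathbb E\eta^2\qquad\text{and}\qquad y\le\big(\mathbb E|\langle e,G\rangle|\big)^2=\frac2\pi<\frac{16}{25}.$$

Apply (6) to the centered version of $\pi_{z+\sqrt wG}$ and average over $G$. By (2) and Jensen's inequality,

$$\mathbb E\eta^2+3(\kappa/2)^{4/3}\le1. \tag{9}$$

Since $y\le\mathbb E\eta^2$, it follows that

$$(1+w)\kappa^2=y+\kappa^2\le y+4\Big(\frac{1-y}3\Big)^{3/2}. \tag{10}$$

The right side is convex in $y$, so its maximum on $[0,16/25]$ is attained at an endpoint. The endpoint values are $4/\sqrt{27}<4/5$ and $(80+12\sqrt3)/125<101/125$. Both are less than $13/16$. □

### A.2 An explicit heat-flow comparison

**Lemma A.3** (MGF bound from a Hessian profile)**.** *Let $f:\mathbb R^d\to\mathbb R$ be smooth, with bounded derivatives of every positive order. Let $\theta:[0,1]\to[0,1]$ be continuous and nonincreasing, and suppose that $\|\nabla^2P_qf\|_{\mathrm{HS}}\le\theta(q)$ everywhere. Put $\Theta(q)=\int_0^q\theta$. Then, for $0\le s<1$,*

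$$K_f(s)\le\frac{s^2}2\left[\frac{\|\mathbb E\nabla f(G)\|^2}{1-s\Theta(1)}+\int_0^1\frac{q\,\theta(q)^2}{1-s\Theta(q)}\,dq\right]. \tag{11}$$

*Interpretation.* The heat-flow calculation needs only a function $A$ with $A'\ge(s+\theta A)^2$, not a solution of the corresponding equation. Monotonicity of $\theta$ provides one in closed form.

*Proof.* Define

$$A(q)=\frac{s^2q}{1-s\Theta(q)}. \tag{12}$$

Since $q\theta\le\Theta\le1$, the quantity $\rho=1-s(\Theta-q\theta)$ lies in $(0,1]$. Therefore

$$A'=\frac{s^2\rho}{(1-s\Theta)^2}\ge\frac{s^2\rho^2}{(1-s\Theta)^2}=(s+\theta A)^2 .$$

Let $u=P_qf$ and $\Phi=su+\frac12A\|\nabla u\|^2$. We have $(L-\partial_q)u=0$ and $(L-\partial_q)\|\nabla u\|^2=\|\nabla^2u\|_{\mathrm{HS}}^2$. The chain rule gives

$$2e^{-\Phi}(L-\partial_q)e^{\Phi}=A\|\nabla^2u\|_{\mathrm{HS}}^2-A'\|\nabla u\|^2+\big\|(sI+A\nabla^2u)\nabla u\big\|^2\le A\theta^2,$$

because the last squared norm is at most $(s+\theta A)^2\|\nabla u\|^2$.

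Now set $\Lambda(q)=P_{1-q}\big(e^{\Phi(q,\cdot)}\big)(0)$. The function $e^\Phi$ and the derivatives used above grow at most exponentially in space, uniformly in $q$, so we may differentiate under the Gaussian integral:

$$-\Lambda'(q)=P_{1-q}\big((L-\partial_q)e^\Phi\big)(0)\le\tfrac12A(q)\theta(q)^2\Lambda(q).$$

Thus $\log\Lambda(0)\le\log\Lambda(1)+\frac12\int_0^1A\theta^2\,dq$. This is (11), since

$$\Lambda(0)=\mathbb Ee^{sf(G)},\qquad\log\Lambda(1)=s\,\mathbb Ef(G)+\tfrac12A(1)\|\mathbb E\nabla f(G)\|^2 .\qquad\square$$

### A.3 Comparison with the Gamma series

*Proof of Theorem 3.1.* If $\Delta=0$, every $a_i$ equals $\bar a$ and $B=0$. Otherwise we must show that $K_W(s)\le\psi(s)/2$ for $0\le s<1$. For $v\ge8$, (3) gives $K_W(s)\le s^2/4\le\psi(s)/2$.

Let $0<v\le8$. Since $\nabla^2P_qW(g)=P_{vq}C(\sqrt v\,g)$, Lemma A.2 shows that Lemma A.3 applies to $W$ with $\theta(q)=(1+vq)^{-1/2}$. For this profile,

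$$R:=\Theta(1)=\frac2{1+\sqrt{1+v}}\in\big[\tfrac12,1\big),\qquad vR^2=4(1-R).$$

Because $m(0)=0$ and $Lm=\frac12\nabla T$, the heat equation gives

$$\mathbb E\nabla W(G)=\frac{P_vm(0)-m(0)}{\sqrt v}=\frac{\sqrt v}2\int_0^1P_{vq}\nabla T(0)\,dq .$$

The second bound in (5) then yields

$$D:=\|\mathbb E\nabla W(G)\|^2\le\frac{13}{16}\cdot\frac{vR^2}4=\frac{13}{16}(1-R).$$

Expanding the two geometric series in (11), we obtain

$$K_W(s)\le\frac12\sum_{n\ge0}\mu_ns^{n+2},\qquad\mu_n=DR^n+\int_0^1q\,\theta^2\,\Theta^n\,dq .$$

It remains to prove that $\mu_n\le1/(n+2)$.

**The case $n\ge1$.** Since $q\theta\le\Theta$ and $\theta=\Theta'$, the integral is at most $R^{n+2}/(n+2)$. By the AM–GM inequality,

$$DR^n\le(1-R)R^{(n+1)/2}\le(1-R)\,\frac{1+R+\dots+R^{n+1}}{n+2}=\frac{1-R^{n+2}}{n+2}.$$

The two bounds sum to $1/(n+2)$.

**The case $n=0$.** We have $q\theta^2=(1-\theta^2)/v$, and $\int_0^1\theta^2\,dq\ge R^2$ by Jensen's inequality. Hence

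$$\mu_0\le D+\frac{1-R^2}v\le\frac{13}{16}(1-R)+\frac{R^2(1+R)}4. \tag{13}$$

The right side is convex on $[1/2,1]$ and equals $1/2$ at both endpoints. So $\mu_0\le1/2$.

This proves $K_W(s)\le\psi(s)/2$, and setting $s=ct$ gives (4). □

*Proof of Corollary 5.1.* Replacing $W$ by $-W$ changes neither the Lipschitz constant, nor the Hessian profile, nor $D$. This gives the bound for negative $t$. The derivation of (13) is valid for every $v>0$. Dividing by $s^2/2$ and letting $s\downarrow0$ in (11) and (3) gives $\operatorname{Var}W(G)\le\min\{\mu_0,4/v\}$. Finally, the right side of (13) is at most $1/2$ for $v\le8$, and $4/v\le1/2$ for $v\ge8$. □
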